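# PeelPool: Sharp Sample Size Thresholds for Estimating the Skeletons of Scale-Free Directed Acyclic Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ha, Sun and Xie evaluated their PenPC algorithm on Gaussian directed acyclic graphs (DAGs) grown by preferential attachment, with edges pointing from new vertices to old ones. The hubs of such a DAG on $p$ vertices have about $\sqrt p$ parents. We ask how many samples are needed to recover its skeleton by any method, and we find the answer up to a factor $1+o(1)$. With unit coefficients, as in their simulations, the threshold is $4W\sqrt p/\log p$, where $W$ is an explicit, non-constant random variable. With unknown real coefficients, the threshold is the largest in-degree, except for trees, where it is the second largest. The best previous guarantees require order $\sqrt p\log p$ samples. The thresholds are attained by a two-step subset search named PeelPool, which needs no ordering, faithfulness or eigenvalue condition. In contrast, the PC and PenPC algorithms fail in the unit coefficient model whenever the sample size is $o(p)$.

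## 1 Introduction

Expression studies often measure thousands of genes on a few hundred subjects, and the networks among these genes are believed to contain hubs. Guarantees for estimating the skeleton of a DAG usually ask the sample size $n$ to be much larger than the largest degree. For a network with hubs, it matters whether this requirement comes from the method or from the problem.

Ha, Sun and Xie (2016) studied their PenPC algorithm under the scale-free model of Barabási and Albert (1999). The largest degree there is of order $\sqrt p$, so their sparseness assumption requires $n\ge p^{1/2+\epsilon}$. In their construction every edge points to the older vertex. Each hub is therefore a common effect of many causes, while each cause has only a few effects.

We determine the sample size at which exact recovery becomes possible in this model. The bound on the number of effects is the key. Once the ordinary vertices have received their parents, few vertices still have an edge to spare, and it only remains to divide these among the hubs. With unit coefficients, this can be done with far fewer samples than a hub has parents.

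Section 2 describes the model and earlier work, and Section 3 introduces the estimator. Section 4 presents the thresholds, with Theorem 3 as the main result. Section 5 treats PC and PenPC, and Section 6 concludes. Proofs are in the Supplementary Materials.

## 2 Review of DAG Estimation

### 2.1 Gaussian DAGs and the Barabási–Albert (BA) model

Let $G$ be a DAG on $V=[p]=\{1,\dots,p\}$. Write $\mathrm{pa}(v)$ for the parents of $v$, and $\mathrm{an}(v)$ for $v$ together with its ancestors. A set is *ancestral* if it contains the parents of its members, and a *source* is a vertex without parents. The in-degrees $d_v=|\mathrm{pa}(v)|$ have ordered values $d_{(1)}\ge d_{(2)}\ge\cdots$. We observe $n$ independent copies of
$$X_v=\sum_{u\in\mathrm{pa}(v)}b_{vu}X_u+\varepsilon_v,\qquad \varepsilon_v\ \text{i.i.d. } N(0,1),$$
and $x_v\in\mathbb R^n$ collects the observations of $X_v$. The coefficients satisfy $0<b_-\le|b_{vu}|\le b_+$ for known constants.

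We use the BA model as simulated by Ha et al. Fix an integer $e\ge1$ (the letter $e$ has no other meaning in this paper). Start from the edge $2\to1$, and let $\nu_i(t)$ be the number of neighbors of $i$ when there are $t$ vertices. Vertex $t+1$ makes $e$ independent proposals, each equal to $i$ with probability proportional to $\nu_i(t)$. It sends one edge to each distinct vertex proposed. We consider two choices of coefficients.

- **Model U.** All coefficients equal 1. This is the model of their simulations.
- **Model R.** The coefficients are i.i.d. and independent of $G$. Their density $f$ is continuous on $\{b_-<|b|<b_+\}$ and zero elsewhere.

### 2.2 Sample sizes for DAG estimation

Consistency of the PC algorithm (Kalisch and Bühlmann, 2007) and of PenPC rests on an upper bound on degrees and a lower bound on nonzero partial correlations. The reduced PC algorithm (Sondhi and Shojaie, 2019) allows hubs at polylogarithmic sample sizes. It assumes a covariance matrix of bounded norm, which excludes the present model.

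Equal error variances make the DAG identifiable (Peters and Bühlmann, 2014), and it can then be built from the sources downward (Chen et al., 2019). Under bounded eigenvalues, Gao et al. (2022) proved that the minimax sample size for maximum in-degree $d$ has order $d\log(p/d)$. Daskalakis et al. (2025) obtained this upper bound with the diagonal of the concentration matrix in place of the condition number. Shin et al. (2026) reached $d\log p$ in polynomial time under covariance bounds. In the BA model these results give at best $\sqrt p\log p$.

Our second step is related to the pooled data problem, in which items carrying finitely many labels are identified from the label counts of random pools. Its noiseless threshold was found by El Alaoui et al. (2016) and Scarlett and Cevher (2017). The entropy ratio $\Lambda$ below comes from these papers, as do the ideas of counting components of an overlap graph and of revealing all but a few labels. The principle that a real unknown costs one measurement, and a discrete unknown much less, is known from compressed sensing (Wu and Verdú, 2010).

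We add three things. First, we show that the bound on out-degrees leaves a small, well-conditioned set of candidate parents, which removes the factor $\log(p/d)$. Second, we solve the resulting allocation problem when the number of hubs grows and the hubs feed into one another through an unknown DAG. Third, we prove matching lower bounds under the BA distribution itself.

## 3 Methods

Put $\omega=1+eb_+^2$ and $\kappa=b_-^2/(2\omega)$, and fix $\theta\in(0,1)$. Regress $x_v$ on $(x_u)_{u\in S}$ by least squares, and let $\hat\sigma^2(v\mid S)$ be the residual sum of squares divided by $n-|S|$. The pair $(v,S)$ is *accepted* if $\hat\sigma^2(v\mid S)\le1+\kappa$ and every fitted coefficient has absolute value at least $b_-/2$.

**Step 1. (Peeling)** Start with $L=\emptyset$. While there is an accepted pair with $v\notin L$, $S\subseteq L$ and $|S|\le s:=n/\log^2p$, give $v$ the parents $S$ and place $v$ in $L$.

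This is a variant of the searches of Chen et al., Gao et al. and Daskalakis et al. Define the *pool* $P(L)$ as the set of vertices of $L$ with fewer than $e$ children in $L$. No other vertex of $L$ can be a parent of an unplaced vertex.

**Step 2U. (Allocation with unit coefficients)** A *completion* gives each $h\notin L$ a parent set $S_h$, so that the whole graph is a DAG with out-degrees at most $e$. It *fits* if
$$\Big\|x_h-\sum_{u\in S_h}x_u\Big\|^2\le 3n/2\quad\text{for all }h\notin L.$$
Return a fitting completion that maximizes $\prod_{h\notin L}|S_h|!$. This score favors unequal degrees, in the spirit of the scale-free penalty of Liu and Ihler (2011).

**Step 2R. (Allocation with real coefficients)** Continue the loop of Step 1, now over $S\subseteq P(L)$ with $|S|\le\theta n$, updating the pool after each placement.

When $e=1$, Step 2R has a *final pass* over the vertices still unplaced. Give such a vertex $h$ the parents $S\cup\{g\}$ if all of the following hold:

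- $g\ne h$ is unplaced, $S\subseteq P(L)$ and $|S|+1\le\theta^2n$;
- $(h,S\cup\{g\})$ is accepted;
- $|\hat\sigma^2(h\mid S\cup\{g,w\})-1|\le1/\log p$ for every $w\in P(L)\cup\{g\}$.

The unused pool vertices become the parents of the one vertex left over. If these instructions do not produce a DAG, the output is arbitrary.

## 4 Theoretical Properties

For a nonnegative vector $z$, let $\mathrm{Ent}(z)=\sum_iz_i\log(\sum_jz_j/z_i)$. This function is homogeneous of degree one and nondecreasing in each coordinate. With $d_J=(d_h)_{h\in J}$, define
$$\Lambda=\max_{J\subseteq V,\ |J|\ge2}\frac{\mathrm{Ent}(d_J)}{|J|-1}=\max_{j\ge2}\frac{\mathrm{Ent}(d_{(1)},\dots,d_{(j)})}{j-1}.$$
We write "whp" for "with probability tending to one".

### 4.1 Fixed Graphs

Consider a sequence of DAGs and coefficients with $n,p\to\infty$. Let $H$ consist of the vertices of in-degree above $s$ and their descendants. We assume the following for some $r=n^{o(1)}$.

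- **(A1)** Dimension. $\log p\le r$.
- **(A2)** Out-degrees. Every vertex has at most $e$ children, and at most $r$ vertices have fewer.
- **(A3)** Overlap. Any two vertices have at most $r$ common parents.
- **(A4)** Few hubs. $|H|\le r$.

**Lemma 1.** *Suppose $|S|\le\theta n$ and $S$ contains neither $v$ nor a descendant of $v$. Except with probability $\exp(-cn)$, for a constant $c>0$ and large $n$, the pair $(v,S)$ is accepted if and only if $S=\mathrm{pa}(v)$. Consequently, whp Step 1 ends with $L=V\setminus H$ and correct parent sets.*

The covariance matrix of $X$ may be badly conditioned. The next lemma shows that the pool has no very small eigenvalue.

**Lemma 2.** *If $L\supseteq V\setminus H$ is ancestral, then $\mathrm{Cov}(X_{P(L)})\succeq\lambda I$, where $\lambda^{-1}=(1+eb_+)(1+2r^2b_+)=n^{o(1)}$.*

**Theorem 1.** *Assume (A1)–(A4) and unit coefficients. If $n\log n\ge(2+\eta)\Lambda$ for a fixed $\eta>0$, then Steps 1 and 2U return $G$ whp.*

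**Theorem 2.** *Assume (A1)–(A4) and $d_{(1)}\le rn$. Whp the loops of Steps 1 and 2R place exactly those $v$ for which all in-degrees in $\mathrm{an}(v)$ are at most $\theta n$, and give them their true parents. In particular, they return $G$ whp if $d_{(1)}\le\theta n$.*

### 4.2 Random Graphs

Now let $G$ follow the BA model. Convergence of the scaled degrees is classical for trees (Móri, 2005). We give a proof for the present model, in which repeated proposals are merged.

**Lemma 3.** *(a) Almost surely, $\nu_i(t)\le K\log(i+1)\sqrt{t/i}$ for all $i\le t$ and some finite random $K$, and $\nu_i(t)/\sqrt t\to\xi_i\in(0,\infty)$. The variable $\min(\xi_1,\xi_2)$ is unbounded.*

*(b) Let $\xi_{(1)}\ge\xi_{(2)}\ge\cdots$ be the ordered limits. Almost surely $d_{(j)}/\sqrt p\to\xi_{(j)}$ and*
$$\frac{\Lambda}{\sqrt p}\to W:=\max_{j\ge2}\frac{\mathrm{Ent}(\xi_{(1)},\dots,\xi_{(j)})}{j-1}\in(0,\infty).$$
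*The vertices attaining $d_{(1)}$, $d_{(2)}$ and $\Lambda$ have almost surely bounded labels.*

*(c) Whp at most $\log^3p$ vertices have fewer than $e$ children, and any two vertices have at most $\log^2p$ common parents.*

**Theorem 3.** *Define*
$$n^*=\begin{cases}4\Lambda/\log p&\text{in Model U, for every }e\ge1,\\ d_{(2)}&\text{in Model R with }e=1,\\ d_{(1)}&\text{in Model R with }e\ge2.\end{cases}$$
*Fix $\eta\in(0,1)$ and any sequence $n=n(p)$.*

*(a) The output $\hat G$ of PeelPool with $\theta=(1+\eta)^{-1/2}$ satisfies*
$$\mathbb P\{\hat G\ne G,\ n\ge(1+\eta)n^*\}\to0.$$

*(b) Every estimator, even one that knows the order in which the vertices arrived, satisfies*
$$\mathbb P\{\text{the estimated skeleton is correct},\ n\le(1-\eta)n^*\}\to0.$$

The two cases of Model R differ for a simple reason. In a tree, the largest hub receives whatever the others leave. When $e\ge2$, a few vertices have made a repeated proposal, so a spare edge need not lead to any hub. Detecting these exceptions costs as much as the whole regression for the largest hub.

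Lemma 3 and Theorem 3 give the following at once.

**Corollary 1.** *In Model U with $n\sim y\sqrt p/\log p$, the optimal probability of recovering the skeleton tends to $\mathbb P(4W\le y)$ at every continuity point $y>0$. In Model R with $n\sim y\sqrt p$, the same holds with $4W$ replaced by $\xi_{(2)}$ if $e=1$, and by $\xi_{(1)}$ if $e\ge2$.*

Since $W\ge2\xi_{(2)}\log2$, all three variables are finite but unbounded. Thus the threshold is sharp given the graph, while its location remains random in the limit.

## 5 Comparison with PC and PenPC

PC, PC-stable and PenPC all delete an edge when a test of marginal independence does not reject. This step alone is very costly.

**Theorem 4.** *In Model U, consider a method that omits an edge whenever the absolute sample correlation of its endpoints is below the critical value of a test of size at most $1/2$. If $n=o(p)$, its probability of recovering the skeleton tends to zero.*

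These algorithms therefore need roughly the square of the optimal sample size, even when the Gaussian graphical model is supplied without error. The cause is that some true edges carry a correlation of order $p^{-1/2}$ or less.

## 6 Conclusions

Exact recovery of these scale-free DAGs takes order $\sqrt p/\log p$ samples with unit coefficients, and order $\sqrt p$ with unknown real coefficients. The constants are determined by the few largest hubs.

The lower bounds remain valid if the error variances or $e$ are unknown. The upper bounds use both, and PeelPool searches exhaustively over subsets. We do not know whether the thresholds can be reached in polynomial time, or with unknown unequal variances.

# Supplementary Materials

The constants $C,c>0$ depend only on parameters held fixed. Integrating the $N(0,aI_n)$ density over a ball gives
$$(2\pi)^{-n/2}\,\mathrm{vol}\{y\in\mathbb R^n:\|y\|^2\le an\}\le(3a)^{n/2}.\tag{S1}$$

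## S.1 Proofs for Fixed Graphs

### S.1.1 Proof of Lemma 1

With $B=(b_{vu})$, the concentration matrix $(I-B)^T(I-B)$ has diagonal at most $\omega$. Hence each variable has conditional variance at least $1/\omega$ given any set of other variables.

The error $\varepsilon_v$ is independent of $X_{S\cup\mathrm{pa}(v)}$. If $S$ misses a parent, then $\mathrm{Var}(X_v\mid X_S)\ge1+b_-^2/\omega=1+2\kappa$. Otherwise this variance is 1. The residual sum of squares is this variance times $\chi^2_{n-|S|}$. So, up to probability $\exp(-cn)$, the variance condition holds exactly when $S\supseteq\mathrm{pa}(v)$.

In that case the error of the coefficient of $u$ has the law of $Z/(\sigma_u^2\chi^2_{n-|S|+1})^{1/2}$, where $Z\sim N(0,1)$ and $\sigma_u^2=\mathrm{Var}(X_u\mid X_{S\setminus u})\ge1/\omega$. All these errors are below $b_-/2$ except with probability $\exp(-cn)$. The coefficient condition then holds exactly when $S=\mathrm{pa}(v)$.

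There are at most $(p+1)^{s+1}=\exp(o(n))$ pairs with $|S|\le s$, so whp all those covered by the lemma are decided correctly. By induction, $L$ stays ancestral with correct parent sets, and so contains no descendant of an unplaced vertex. The loop stops exactly at $V\setminus H$. ∎

### S.1.2 Proof of Lemma 2

Write $P=P(L)$, and let $N$ be the submatrix of $I-B$ with rows $L$ and columns $P$. Since $L$ is ancestral,
$$\mathrm{Cov}(X_P)\succeq\mathrm{Cov}(X_P\mid X_{L\setminus P})=(N^TN)^{-1}.$$
The absolute column sums of $N$ are at most $1+eb_+$. A vertex of $P$ has fewer than $e$ children or has a child in $V\setminus L\subseteq H$. By (A2)–(A4), each $v\in L$ thus has at most $r+r^2$ parents in $P$, and the absolute row sums are at most $1+2r^2b_+$. The product of these two bounds is at least $\|N\|_2^2$. ∎

### S.1.3 Proof of Theorem 1

By Lemma 1 it suffices to study completions of the true graph on $L=V\setminus H$. Write $P=P(L)$. The true completion fits whp. Call a wrong completion a *rival* if its in-degrees satisfy $\prod_Hd'_h!\ge\prod_Hd_h!$. We show that whp no rival fits.

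*Step 1: Each rival fits with probability at most $\exp(-cn)$.* In a topological order of the rival, let $v$ be the first vertex with a wrong parent set. The earlier vertices form an ancestral set of $G$, so none is a descendant of $v$ in $G$. The residual at $v$ is therefore $\varepsilon_v+\sum c_uX_u$, where the sum is a nonzero integer combination of non-descendants. If $u$ is last in a topological order of $G$ among those with $c_u\ne0$, then $\varepsilon_u$ has coefficient $c_u$. The residual thus has variance at least 2, which gives the claim.

*Step 2: Group the rivals.* Let $P_1$ be the set of vertices of $L$ that have exactly $e$ children in $G$, exactly one of them in $H$. Then $|P\setminus P_1|\le r+r^3$. A completion gives each $u\in P_1$ at most one child in $H$.

For $h\in H$ and $g\in H\cup\{0\}$, let the *cell* $T_{hg}$ consist of the $u\in P_1$ with true child $h$ and assigned child $g$, where $0$ means none. Fix $\delta>0$ with $(1-\delta)/2>1/(2+\eta)$. Call a cell *heavy* if it has at least $\tau=n^{1-\delta}$ members.

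The *pattern* of a completion records the sizes of all cells, the members of the cells that are not heavy, and all edges into $H$ from $H\cup(P\setminus P_1)$. There are $\exp(\tau n^{o(1)})=\exp(o(n))$ patterns.

Fix a pattern. The heavy cells are the edges of a bipartite graph between true and assigned children. Let $J_1,J_2,\dots$ be the sets of true children in its components with at least one edge, and put $\rho=\sum_i(|J_i|-1)$.

*Step 3: Count the rivals with this pattern.* Let $m_h$ and $m'_g$ be the numbers of members of heavy cells with true child $h$ and with assigned child $g$. The pattern determines the vertices belonging to each component, and it remains to distribute them with the counts $m'_g$. The number of ways is at most
$$\prod_i\Big(\sum_{h\in J_i}m_h\Big)!\Big/\prod_{g\in H}m'_g!.$$
Since $\sum_{g\in H}(d'_g-m'_g)\le\tau n^{o(1)}$, a rival satisfies
$$\prod_Hm'_g!\ge\exp(-o(n))\prod_Hd'_g!\ge\exp(-o(n))\prod_Hm_h!.$$
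A multinomial coefficient with counts $m$ is at most $\exp\mathrm{Ent}(m)$. Hence the number of rivals is at most
$$\exp\Big\{o(n)+\sum_i\mathrm{Ent}(d_{J_i})\Big\}\le\exp\{o(n)+\rho\Lambda\}.\tag{S2}$$
Together with Step 1, this disposes of all patterns with $\rho=0$.

*Step 4: Bound the probability of a fit when $\rho\ge1$.* Let $B'$ be the coefficient matrix of the rival. The matrix $M=(I-B'_{HH})(I-B_{HH})^{-1}$ is invertible and has integer entries. The rival's residual vector on $H$ is
$$R=(MB_{HP}-B'_{HP})X_P+M\varepsilon_H,$$
and $\varepsilon_H$ is independent of $X_P$. For $u\in T_{hg}$, the column multiplying $X_u$ is $M\mathbf 1_h-\mathbf 1_g$, where $\mathbf 1_h$ is a coordinate vector and $\mathbf 1_0=0$.

Alternating sums along paths of the bipartite graph show that the span of the heavy columns contains $M(\mathbf 1_h-\mathbf 1_{h'})$ whenever $h,h'$ lie in the same $J_i$. This span has dimension at least $\rho$. We can thus choose $\rho$ heavy cells and $\rho$ coordinates giving a nonsingular integer matrix $N$.

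By Lemma 2, the covariance matrix of these coordinates of $R$ dominates $\lambda\tau NN^T$, so its determinant is at least $(\lambda\tau)^\rho$. Bounding the Gaussian density by its maximum and using (S1), the rival fits with probability at most $\{5/(\lambda\tau)\}^{n\rho/2}$.

By (S2), the expected number of fitting rivals with this pattern is at most
$$\exp\Big\{\rho\,n\log n\Big(\frac1{2+\eta}-\frac{1-\delta}2+o(1)\Big)\Big\}\le\exp(-n).$$
Summing over patterns completes the proof. ∎

### S.1.4 Lemma 4

There are too many sets of size $\theta n$ for a direct union bound in Lemma 1. The following lemma confines the accepted sets to a short list.

**Lemma 4.** *Under the assumptions of Theorem 2, fix an ancestral $L\supseteq V\setminus H$ and $v\notin L$. There is a list of at most $\exp(n^{2/3})$ sets, not depending on the data, which with probability at least $1-\exp(-n)$ contains every $S\subseteq P(L)$ such that $|S|\le\theta n$ and $(v,S)$ is accepted. The same holds for acceptance of $(v,S\cup\{g\})$, for a fixed $g\notin L\cup\{v\}$.*

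*Proof.* We use Proposition A.3 of Halko et al. (2011) in the following form. For $2\le m\le n$, the least singular value of an $n\times m$ standard Gaussian matrix is at most $y$ with probability at most
$$\{3y\sqrt n/(n-m+1)\}^{n-m+1}.$$
Put the empty set on the list. For every other $S$, apply this bound with $y=n^{1/4}$ to the whitened data of the $m\le\theta n+2$ variables in the regression. The failure probability is at most $\exp(-cn\log n)$.

The pool $P=P(L)$ has at most $r+rd_{(1)}\le2r^2n$ members, so there are only $\exp(o(n\log n))$ sets $S$. Hence, with the stated probability, in all these regressions every linear combination has squared sample norm at least $\sqrt n$ times its population variance.

Let an accepted fit have coefficients $\hat\gamma$ on $P$, extended by zeros, and $\hat c$ on $g$. Take $\hat c=0$ if $g$ is absent. Its residual has population variance at most $2\sqrt n$. Let $\beta^v,\beta^g$ be the population coefficients of $X_v,X_g$ on $X_P$. Projecting on the span of $X_P$ and using Lemma 2,
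$$\|\hat\gamma-(\beta^v-\hat c\beta^g)\|^2\le2\sqrt n/\lambda.$$
Put $S(z)=\{u\in P:|\beta^v_u-z\beta^g_u|\ge b_-/4\}$. Each element of $S\triangle S(\hat c)$ contributes at least $b_-^2/16$ to the left side, so $|S\triangle S(\hat c)|\le n^{1/2+o(1)}$. As $z$ ranges over $\mathbb R$, the set $S(z)$ takes at most $4p+1$ values. The sets within this distance of them form the list. ∎

### S.1.5 Proof of Theorem 2

There are at most $r2^r$ pairs $(L,v)$ in Lemma 4. Whp its conclusion holds for all of them. By Lemma 1, whp every listed set and every true parent set of size at most $\theta n$ is also decided correctly.

If $v\notin L$ and $\mathrm{pa}(v)\subseteq L$, then $\mathrm{pa}(v)\subseteq P(L)$ by (A2). The induction in the proof of Lemma 1 therefore continues through Step 2R, with $\theta n$ in place of $s$. ∎

## S.2 Proofs for Random Graphs

Let $\mathcal F_t$ be the history up to time $t$, and let $D_t=\sum_i\nu_i(t)$. Then $t\le2(t-1)\le D_t\le2et$. Omitting the argument $t$, vertex $t+1$ attaches to $i$ with conditional probability $q_i=1-(1-\nu_i/D)^e$, and
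$$e/D-e^2\nu_i/D^2\le q_i/\nu_i\le e/D.\tag{S3}$$

### S.2.1 Proof of Lemma 3

*Step 1: Repeated proposals are rare.* Let $Q=\sum_i\nu_i^2$. Since $q_i/\nu_i$ is nonincreasing in $\nu_i$, Chebyshev's association inequality with weights $\nu_i/D$ gives $\sum_i\nu_iq_i\le(Q/D)\sum_iq_i$.

Write $\Delta$ for the increment over one step, and set $N=\Delta Q-(Q/D)\Delta D$. We have $\mathbb E(\Delta Q\mid\mathcal F_t)\le2\sum\nu_iq_i+e+e^2$ and $\mathbb E(\Delta D\mid\mathcal F_t)=2\sum q_i$. Hence $\mathbb E(N\mid\mathcal F_t)\le e+e^2$. Using $N\ge-2eQ/D$ and $Q\le D^2$,
$$\Delta(Q/D)=\frac N{D+\Delta D}\le\frac{N+4e^2}D.$$
It follows that, for $2\le t_0\le t$,
$$\mathbb E(Q_t/D_t\mid\mathcal F_{t_0})\le t_0+C\log t.\tag{S4}$$
A repeated proposal has conditional probability at most $e^2Q/D^2$. So the number $F_t$ of vertices in $[t]$ with fewer than $e$ children has mean $O(\log^2t)$. This proves the first part of (c).

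*Step 2: Upper bounds and convergence.* Since $D_t\ge2e(t-F_t)$, we have $0\le e/D_t-1/(2t)\le eF_t/t^2$, which is almost surely summable. Thus $\Phi_t=\prod_{2\le l<t}(1+e/D_l)$ is almost surely asymptotic to a positive finite multiple of $\sqrt t$.

Let $\nu^{(m)}=\nu(\nu+1)\cdots(\nu+m-1)$. One step multiplies $\nu_i^{(m)}$ in conditional mean by $1+mq_i/\nu_i\le(1+e/D)^m$. Hence, with $i'=\max(i,2)$, the process $\nu_i(t)^{(m)}(\Phi_{i'}/\Phi_t)^m$ is a nonnegative supermartingale for $t\ge i'$. It starts at a value at most $(e+m)^m$.

The case $m=1$ gives the finite limit $\xi_i$. The maximal inequality gives
$$\mathbb P\Big\{\sup_t\nu_i(t)\Phi_{i'}/\Phi_t\ge3(e+m)\Big\}\le3^{-m}.$$
Taking $m=\lceil2\log(i+1)\rceil$ and applying the Borel–Cantelli lemma yields the bound in (a).

*Step 3: Lower bounds.* Condition on $\mathcal F_{t_0}$ with $\nu_i(t_0)\ge2$. One step multiplies $1/(\nu_i-1)$ in conditional mean by $1-q_i/\nu_i$. Therefore
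$$\exp\Big\{\sum_{l=t_0}^{t-1}q_i(l)/\nu_i(l)\Big\}\Big/(\nu_i(t)-1)$$
is a supermartingale. By (S3), the exponent is at least $\frac12\log(t/t_0)-e^2R$, where $R=\sum_{l\ge t_0}\nu_i(l)/D_l^2$. Since $\nu_i\le\sqrt Q$, (S4) gives
$$\mathbb E(R\mid\mathcal F_{t_0})\le\sum_{l\ge t_0}(t_0+C\log l)^{1/2}l^{-3/2}\le C,$$
uniformly in $t_0$. By the Markov and maximal inequalities, for each $y>2$ there is $c_y>0$ such that
$$\xi_i\ge c_y(\nu_i(t_0)-1)/\sqrt{t_0}$$
with conditional probability at least $1-2/y$.

Every vertex eventually has two neighbors, because $q_i\ge1/(2et)$. So $\xi_i>0$ almost surely. For even $t_0$, there is positive probability that $\nu_1(t_0)=\nu_2(t_0)=t_0/2$. Taking $y=8$ shows that $\min(\xi_1,\xi_2)$ is unbounded.

*Step 4: Part (b).* By (a), $d_i\le K'\sqrt p\,i^{-1/3}$ with $K'$ finite. All $\xi_i$ are positive, so for each $j$ the $j$ largest in-degrees are attained at bounded labels and have the stated limits. Moreover,
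$$\frac{\mathrm{Ent}(d_{(1)},\dots,d_{(j)})}{j-1}\le CK'\sqrt p\,j^{-1/3}\log j,\qquad \Lambda\ge2d_{(2)}\log2.$$
The maximizing $j$ is therefore bounded, and (b) follows.

*Step 5: Common parents.* Let $\mathcal E_t\in\mathcal F_t$ be the event that $\nu_i(l)\le K_0\sqrt l$ for all $i\le l\le t$. By (a), $\bigcap_t\mathcal E_t$ has probability arbitrarily close to one when the constant $K_0$ is large.

On $\mathcal E_t$, vertex $t+1$ attaches to two given vertices with conditional probability at most $C/t$. The number $Y$ of steps at which $\mathcal E_t$ holds and this happens satisfies $\mathbb E2^Y\le p^C$. A union bound over pairs finishes (c). ∎

### S.2.2 Lemma 5

Fix $k\ge2$. Call $U\subseteq\{k+1,\dots,p\}$ *separated* if each $u\in U$ has exactly one child in $[k]$, and the sets $\mathrm{an}(u)$, $u\in U$, are disjoint and of size at most $\sqrt{\log p}$. The variables $X_u$, $u\in U$, are then independent. Their variances are $p^{o(1)}$, since $\mathrm{Var}(X_u)\le C^{|\mathrm{an}(u)|}$.

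**Lemma 5.** *(a) Some separated set contains all but $o_P(\sqrt p)$ of the vertices with a child in $[k]$.*

*(b) Whp every $u>p-p^{3/5}$ with a child in $[k]$ is a source, and each $h\in[k]$ has at least $\log p$ such parents.*

*(c) Let $e\ge2$ and $\epsilon>0$. There are constants $\delta,N$ such that, for large $p$, the following holds with probability at least $1-\epsilon$. Some $u>\delta p$ has $|\mathrm{an}(u)|\le N$ and fewer than $e$ children, each of which had degree at most $4e$ at time $u-1$.*

*Proof.* Fix $\delta>0$, and let $Z_t(u)$ be the total degree of $\mathrm{an}(u)$ at time $t$. The next vertex joins this set with probability at most $eZ_t(u)/t$, and then adds at most $2e$ to its total degree. Hence
$$\mathbb E(Z_p(u)\mid\mathcal F_u)\le C_\delta\quad\text{for }u>\delta p.\tag{S5}$$

(a) Mark each $u>\delta p$ with a child in $[k]$. On $\mathcal E_{u-1}$, this has conditional probability $O(p^{-1/2})$. By (S5), $\sum_{u\text{ marked}}Z_p(u)=O_P(\sqrt p)$. In particular, only $o_P(\sqrt p)$ marked vertices have $|\mathrm{an}(u)|>\sqrt{\log p}$.

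Let $A_t$ consist of the marked vertices and their ancestors at time $t$. Say that a vertex $t+1>\delta p$ *collides* if two of its proposals land in $A_t\cup[k]$. Whp the total degree of this set never exceeds $\sqrt p\log p$. While it does not, a collision has conditional probability $O(\log^2p/p)$. So there are $O_P(\log^2p)$ collisions.

Consider the connected components of the graph induced on $A_t$. A marked vertex that does not collide starts a new component. An unmarked one that does not collide joins at most one component. A colliding vertex touches at most $e$ components. Thus all but $O_P(\log^2p)$ marked vertices end in components with no collision and no other marked vertex. Those with small ancestor sets form a separated set.

On $\mathcal E_p$, at most $kK_0\sqrt{\delta p}$ unmarked vertices have a child in $[k]$. Letting $\delta\to0$ proves (a).

(b) A vertex $u>p-p^{3/5}$ acquires a parent with conditional probability $O(p^{-2/5})$ given $\mathcal F_u$. The expected number of exceptions on $\mathcal E_p$ is therefore $O(p^{3/5-1/2-2/5})\to0$. Also, whp $\nu_h(\lfloor p/2\rfloor)\ge\sqrt p/\log p$. Each later proposal then equals $h$ with probability at least $c/(\sqrt p\log p)$, and a binomial comparison gives the count.

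(c) At time $t$, at least $t/2$ vertices have degree at most $4e$. With conditional probability at least $c/t$, all proposals land among them and the first two coincide. The probability that no $u\in(\delta p,p]$ does this is at most $\delta^c+o(1)$. Apply (S5) and Markov's inequality to the first $u$ that does. ∎

### S.2.3 Proof of Theorem 3(a)

By Lemma 3, whp $n^*\ge\sqrt p/\log^2p$, so we may assume that $n$ is at least this large. A vertex with in-degree above $s$ then has label $O_P(\log^{10}p)$, and its descendants have smaller labels. Hence (A1)–(A4) hold whp with $r=\log^{11}p$.

In Model U, $n\ge(1+\eta)n^*$ implies $n\log n\ge(2+\eta)\Lambda$ for large $p$, and Theorem 1 applies. In Model R, Theorem 2 applies whenever $d_{(1)}\le\theta n$. This covers $e\ge2$.

It remains to treat $e=1$ with $d_{(2)}\le\theta^2n$ and $d_{(1)}>\theta n$. Whp $d_{(1)}\le rd_{(2)}$, so Theorem 2 shows that the unplaced vertices form the path $h_0\to\cdots\to h_\ell=1$ starting at the largest hub. By Lemma 3(b), we may assume $\ell$ is bounded.

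The pool is the disjoint union of the sets $S_m=\mathrm{pa}(h_m)\cap L$. Its variables are independent, because their ancestor sets are disjoint. Let $c_m$ be the coefficient of $h_{m-1}\to h_m$, and put $Y_m=\varepsilon_{h_m}+\sum_{u\in S_m}b_{h_mu}X_u$.

Consider the final pass with $g=h_i$ and $h=h_j$. By Lemma 4 we need only consider listed sets $S$. Each variance estimate has relative error above $1/\log p$ with probability at most $2\exp(-cn/\log^2p)$. So whp this happens for no listed $S$ and no $w$, nor for the true sets.

If $i<j$, Lemma 1 and a union bound show that the only accepted choice is $i=j-1$ with $S=S_j$. This choice passes the additional checks, since all the conditional variances involved equal 1.

If $i>j$, put $\gamma_m=c_{j+1}\cdots c_m$. Then
$$X_{h_i}/\gamma_i=X_{h_j}+\sum_{m=j+1}^iY_m/\gamma_m.$$
Given $X_S$, the two terms on the right are independent. Call their variances $V_1(S)$ and $V_2(S)$, so that
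$$\mathrm{Var}(X_{h_j}\mid X_{h_i},X_S)^{-1}=V_1(S)^{-1}+V_2(S)^{-1}.$$
At least $(\theta-\theta^2)n$ members of $S_0$ lie outside $S\cup\{w\}$, so $V_1\to\infty$ uniformly. Passing the checks therefore forces $V_2(S)=1+o(1)$, and $V_2(S\cup\{w\})=1+o(1)$ for every pool vertex $w$.

Adding any $w\in S_m\setminus S$ with $j<m\le i$ would lower $V_2$ by at least $b_-^2/\gamma_m^2\ge c$. So there is no such $w$, and $V_2(S)=\sum_{m=j+1}^i\gamma_m^{-2}$. The law of this sum has no atoms and depends only on $i-j$. It lies within $o(1)$ of 1 with probability tending to zero.

Thus whp $h_1,\dots,h_\ell$ receive their true parents, and $h_0$ receives the remaining set $S_0$. ∎

### S.2.4 Proof of Theorem 3(b) for Model U

Edges point to smaller labels, so the skeleton determines $G$. The probability of a graph is
$$\pi(G)=\prod_{t=3}^p\frac{\Psi_t}{D_{t-1}^e},\qquad\Psi_t=\sum\nu_{i_1}(t-1)\cdots\nu_{i_e}(t-1),\tag{S6}$$
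where the sum is over sequences whose set of values is the set of children of $t$.

By Lemma 3(b), it suffices to fix $k$ and $J\subseteq[k]$ with $j=|J|\ge2$, and to rule out success on the event
$$(j-1)\,n\log p/4\le(1-\eta)\,\mathrm{Ent}(d_J).\tag{S7}$$

*Step 1: Form large classes of graphs.* Let $U$ be the lexicographically first separated set of maximum size. Put $U_h=U\cap\mathrm{pa}(h)$, $m_h=|U_h|$ and $U_J=\bigcup_{h\in J}U_h$. The *class* of $G$ consists of the graphs obtained by redistributing $U_J$ among the vertices of $J$ with the same counts $m_h$.

This operation preserves $U$, $U_J$ and all in-degrees and out-degrees, so the classes partition the graphs. By Lemmas 3 and 5(a), whp the class satisfies $F_p\le\log^3p$ and, for all $h\in J$,
$$\sqrt p/\log p\le d_h\le\sqrt p\log p,\qquad m_h\ge(1-\eta/2)d_h.$$
Condition on such a class that also satisfies (S7). Its size is a multinomial coefficient, which is at least $(p+1)^{-j}\exp\{(1-\eta/2)\mathrm{Ent}(d_J)\}$.

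*Step 2: No member of the class is likely.* The $D_t$ are constant on the class. So is
$$\prod_{t\ge3}\ \prod_{i:\,t\to i}\nu_i(t-1)=\prod_i\frac{(\nu_i(p)-1)!}{(\nu_i(\max(i,2))-1)!}.$$
The ratio $\Psi_t/\prod_{i:\,t\to i}\nu_i(t-1)$ equals $e!$ if $t$ has $e$ children, and lies in $[1,(ep)^e]$ otherwise. Probabilities within the class thus differ by a factor $\exp(O(\log^4p))$. Each member has conditional probability at most
$$\exp\{O(\log^4p)-(1-\eta/2)\mathrm{Ent}(d_J)\}.\tag{S8}$$

*Step 3: The data distinguish few members.* Given the class, the data are equivalent to the $n$ copies of the errors $\varepsilon_v$, $v\notin J$, together with
$$y_h=x_h-\sum_{u\in\mathrm{pa}(h)\setminus U}x_u,\qquad h\in J.$$
These errors have the same law throughout the class, and they determine $x_u$ for $u\in U$. Given them, the $y_h$ are independent $N(\sum_{u\in U_h}x_u,I_n)$ vectors. Their joint density is at most $(2\pi)^{-nj/2}$.

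Put $\gamma=\eta/20$. Let $\mathcal T$ be the event that $\|y_h\|^2\le np^{1/2+\gamma}$ for the first $j-1$ members of $J$, and that
$$\Big\|\sum_{h\in J}y_h-\sum_{u\in U_J}x_u\Big\|^2\le np^\gamma.$$
Since $U$ is separated, Markov's inequality gives $\mathbb P_G(\mathcal T)\to1$ uniformly. The events $\{\hat G=G\}$ are disjoint. Summing over the class and using (S1) and (S7),
$$\sum_G\mathbb P_G(\hat G=G,\mathcal T)\le(3p^{1/2+\gamma})^{n(j-1)/2}(3p^\gamma)^{n/2}\le\exp\{(1-3\eta/4)\mathrm{Ent}(d_J)\}.$$
Multiplying by (S8), the conditional probability of success is at most
$$o(1)+\exp\{O(\log^4p)-\eta\,\mathrm{Ent}(d_J)/4\}\to0.\qquad∎$$

### S.2.5 Lemma 6

In Model R, let $\mathbb P_G$ be the law of the data given $G$, with the coefficients integrated out. The next lemma shows that a hub with more than $n$ independent parents can absorb the effect of one more.

**Lemma 6.** *Let $G,G'$ be sequences of DAGs that differ only in edges from one vertex $u$ to a set $J$ of at most two vertices, with $|\mathrm{an}(u)|$ bounded. Suppose each $h\in J$ has a set $S_h$ of parents with $|S_h|\to\infty$ and $|S_h|\ge(1+c)n$. Suppose the ancestor sets of $u$ and of all members of the $S_h$ are disjoint and avoid $J$. Then, for any sequence of events $E$, $\mathbb P_{G'}(E)\to0$ implies $\mathbb P_G(E)\to0$.*

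*Proof. Step 1: A shift inequality.* Let $b$ have i.i.d. entries with density $\psi^4$, where $\psi\ge0$ is compactly supported with Lipschitz constant $L_0$. We claim that, in any dimension, for every vector $a$ and Borel set $A$,
$$\mathbb P(b\in A)\le C\|a\|_4^4+\exp(C\|a\|_2^2)\,\mathbb P(b+a\in A)^{1/2}.\tag{S9}$$
We may assume that all $|a_i|\le1$. Let $B_i=\{y:\psi(y)>2L_0|a_i|\}$. Each of $b_i$ and $b_i+a_i$ falls outside $B_i$ with probability at most $Ca_i^4$. On $B_i$, the ratio $w_i(y)=\psi(y-a_i)^4/\psi(y)^4$ satisfies $(w_i-1)^2/w_i\le Ca_i^2/\psi^2$. The identity $1/w=2-w+(w-1)^2/w$ gives
$$\int_{B_i}\psi^4/w_i\le2-(1-Ca_i^4)+Ca_i^2\int\psi^2\le1+Ca_i^2.$$
The Cauchy–Schwarz inequality on $A\cap\prod_iB_i$ now yields (S9).

*Step 2: Reduce to such a density.* By continuity, $f$ is a mixture that gives weight arbitrarily close to one to a density of the above form. Condition on the mixture labels, and keep in $S_h$ only the vertices whose coefficient comes from $\psi^4$. Whp the hypotheses still hold, with a smaller $c$.

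*Step 3: Absorb the changed edges.* Use the same errors for both graphs, and one array of coefficients drawn for all ordered pairs. Let $Z$ be the $n\times N$ matrix with columns $x_w/\mathrm{sd}(X_w)$, $w\in S_h$. It is standard Gaussian and independent of $x_u$.

The vector $z=Z^T(ZZ^T)^{-1}x_u$ solves $Zz=x_u$ and has a rotation invariant law. The inverse Wishart mean and the moments of the uniform law on the sphere give
$$\mathbb E\|z\|_2^2=\frac{n\,\mathrm{Var}(X_u)}{N-n-1}=O(1),\qquad\mathbb E\frac{\|z\|_4^4}{\|z\|_2^4}=\frac3{N+2}\to0.$$
Adding or deleting the edge $u\to h$ has exactly the same effect on the data as shifting each $b_{hw}$, $w\in S_h$, by $\pm b_{hu}z_w/\mathrm{sd}(X_w)$.

Let $b$ collect these coefficients for all $h\in J$, and let $a$ collect the shifts. The vector $a$ does not depend on $b$. Since $\mathrm{sd}(X_w)\ge1$, we have $\|a\|_2=O_P(1)$ and $\|a\|_4\to0$ in probability. Apply (S9) conditionally on everything except $b$, and average. For every fixed $y$,
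$$\mathbb P_G(E)\le o(1)+\mathbb P(\|a\|_2>y)+\exp(Cy^2)\,\mathbb P_{G'}(E)^{1/2}.$$
Let $p\to\infty$ and then $y\to\infty$. ∎

### S.2.6 Proof of Theorem 3(b) for Model R

Let $\varphi_G$ be the density of $\mathbb P_G$, and let $\Pi$ be the posterior probability of the true graph. Conditioning on the data shows that $\mathbb P(\hat G=G,\ \Pi\le y)\le y$ for every estimator. It is therefore enough to prove that $\Pi\to0$ in probability on the event $n\le(1-\eta)n^*$.

By Lemmas 3 and 5, outside a set of graphs of arbitrarily small limiting probability, the following hold for fixed $k,\delta,N$:

- The two largest hubs $h_1,h_2$ lie in $[k]$, and both have degree at least $p^{1/4}$ at time $\lfloor\delta p\rfloor$.
- A separated set $U$ contains a fraction at least $1-\eta/2$ of the parents of each.
- The conclusion of Lemma 5(b) holds, and so does that of Lemma 5(c) if $e\ge2$.

Take any sequence of such graphs with $n\le(1-\eta)n^*$. For a given $u$, at most $|\mathrm{an}(u)|$ members of $U$ have ancestor sets that meet $\mathrm{an}(u)$. Discarding them supplies the sets $S_h$ for both applications of Lemma 6 below. Since $\mathbb P_{G'}(\varphi_{G'}\le y\varphi_G)\le y$, that lemma gives
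$$\mathbb P_G(\varphi_{G'}\le y_p\varphi_G)\to0\quad\text{whenever }y_p\to0.\tag{S10}$$

*Case $e\ge2$.* Take $u$ from Lemma 5(c). Its children had small degree, so $h_1$ is not among them. Let $G'$ be $G$ with the edge $u\to h_1$ added.

In (S6), $\Psi_u$ rises from at most $(4e^2)^e$ to at least $p^{1/4}$, and no other $\Psi_t$ decreases. Each $D_t$ with $t\ge u$ rises by 2, which contributes the factor
$$\prod_{t=u}^{p-1}\Big(\frac{D_t}{D_t+2}\Big)^e\ge\Big(\frac{u-1}{p-1}\Big)^e\ge(\delta/2)^e.$$
So $\pi(G')\ge cp^{1/4}\pi(G)$. By (S10) with $y_p=p^{-1/8}$, whp $\Pi\le Cp^{-1/8}$.

*Case $e=1$.* Choose $M=\lfloor\log p\rfloor$ sources $u>p-p^{3/5}$ among the parents of $h_2$. Let $G_u$ be obtained by redirecting the edge of $u$ to $h_1$. For trees, $\pi(G)$ is proportional to $\prod_i(\nu_i(p)-1)!$. Hence
$$\pi(G_u)/\pi(G)=\nu_{h_1}(p)/(\nu_{h_2}(p)-1)\ge1.$$
Both hubs have at least $n/(1-\eta)$ parents, so (S10) holds for $G'=G_u$. It holds for every sequence of choices of $u$, and therefore uniformly in $u$. By Markov's inequality, whp at least $M/2$ of these graphs satisfy $\varphi_{G_u}>M^{-1/2}\varphi_G$. Then $\Pi\le2M^{-1/2}\to0$. ∎

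### S.2.7 Proof of Theorem 4

Let $\zeta_w\ge1$ be the number of directed paths from $w$ to vertex 1, with $\zeta_1=1$. Then $X_1=\sum_w\zeta_w\varepsilon_w$, and for $w>1$ the number $\zeta_w$ is the sum of $\zeta_i$ over the children $i$ of $w$.

At time $t_0=\lfloor p/2\rfloor$, let $y\ge1$ be a median of the $\zeta_i$, weighted by degree. Every later proposal lands in each of $\{i\le t_0:\zeta_i\ge y\}$ and $\{i\le t_0:\zeta_i\le y\}$ with probability at least $c$. Hence whp at least $cp$ vertices have $\zeta_w\ge y$, so that $\mathrm{Var}(X_1)\ge cpy^2$.

Fix $N$. As in Lemma 5(b), whp there are $N$ vertices $u>p-p^{3/5}$ whose first proposal is vertex 1 and whose other proposals land in the second set, and all of them are sources. Each has $\mathrm{Cov}(X_u,X_1)=\zeta_u\le ey$. Its correlation $\rho_u$ with $X_1$ therefore satisfies $\rho_u^2\le C/p$.

Condition on such a graph, and standardize these $N+1$ variables. The Kullback–Leibler divergence of their sample from a sample of independent variables is
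$$-\frac n2\log\Big(1-\sum_u\rho_u^2\Big)=O(Nn/p)\to0.$$
Under independence, the $N$ tests are independent given $x_1$, and each rejects with probability at most $1/2$. By Pinsker's inequality, all $N$ edges survive with probability at most $2^{-N}+o(1)$. Since $N$ is arbitrary, the theorem follows. ∎
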